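# Smoothing Simplifies Singular MDL: A Short Proof of the Two-Part Redundancy Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the singular minimum description length (MDL) theorem of Urdshals, Lau, Hoogland, van Wingerden and Murfet: some two-part code has redundancy $\lambda\log n-(m-1)\log\log n+O_p(1)$ at every distribution in the model. We weight each hypothesis by an exponentially smoothed parameter volume, which makes its code length a Lipschitz function of the hypothesis. The only probabilistic input is then the variance of an empirical frequency. The argument also gives the formula in expectation and repairs a gap in the original proof.

## 1 Introduction

How many bits does it cost not to know which distribution in a model produced the data? For a regular model with $d$ parameters and a sample of size $n$, the classical answer is about $\frac d2\log n$. Neural networks and other singular models can be cheaper, because a large region of parameter space may describe nearly the same distribution.

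Urdshals et al. (2025) make this precise for two-part codes, which name a hypothesis and then encode the data with it. Their main theorem replaces $d/2$ by the learning coefficient $\lambda$ of singular learning theory (SLT; Watanabe, 2009). Their code prices a hypothesis by the parameter volume of a small Kullback–Leibler (KL) ball around it. The difficulty is that $\lambda$ describes balls centered at the *true* distribution, while the code uses a ball centered at a *random estimate*. In a singular model, a small move of the center can change the volume by a power of $n$.

We remove this difficulty by replacing the indicator of the ball with an exponential kernel. The triangle inequality then moves the center from the estimate to the truth.

**Contributions.**

- **We give a three-step proof of the singular MDL theorem** (Section 3.2). The steps are a geometric series, a triangle inequality combined with a variance computation, and a one-dimensional integral. They use no asymptotic theory of maximum likelihood, no empirical processes and no exponential concentration inequality. They also show that the remainder is bounded in mean.
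- **We show that the original code needs a change** (Section 3.3). On a two-parameter polynomial model, its redundancy exceeds the claimed value by a multiple of $\log n$ with probability bounded away from zero. The theorem only asserts that a suitable code exists, and our proof establishes it as stated.

## 2 Related Work

**Singular MDL.** The theorem is due to Urdshals et al. (2025). So is the plan of discretizing the set of distributions and giving short codewords to those with large parameter volume. We know of no other proof of it. Troiani and Murfet (2026) obtain the same expansion for the semimeasure of a monotone Turing machine, by comparing it with the Bayesian evidence and applying Watanabe's free energy formula. Their semimeasure sums over parameter cells, whereas a two-part code must commit to one hypothesis. We do not use the free energy formula.

**Classical two-part codes.** Discretizing at scale $n^{-1/2}$ and deriving code lengths from a prior are standard (Rissanen, 1983; Barron and Cover, 1991; Grünwald, 2007). Writing a likelihood in terms of the empirical distribution comes from the method of types (Cover and Thomas, 2006, Chapter 11). Lin (2017) uses the equivalence of KL divergence and squared distance to study learning coefficients of discrete models.

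**Exponential smoothing.** Adding Laplace noise to a random vector gives a density whose logarithm is Lipschitz. This fact underlies the Laplace mechanism in differential privacy (Dwork et al., 2006). Our contribution is to use it to define the lengths of a two-part code.

## 3 Theory: Singular MDL with Lipschitz Code Lengths

### 3.1 Setup

We work in the setting of Urdshals et al. (2025). The outcome space $\mathcal X$ has $k<\infty$ elements. The model is $\mathcal M=\{p_w:w\in W\}$, where $W\subset\mathbb R^d$ is compact with non-empty interior, and $p_w(x)\ge\delta>0$ for all $w$ and $x$. Let $\mu$ be the uniform probability measure on $W$.

We view distributions as vectors in $\mathbb R^k$ and write $\|\cdot\|$ for the $\ell^1$ norm. Logarithms are natural, and $D$ denotes KL divergence. For every distribution $r$ on $\mathcal X$ and every $p\in\mathcal M$,

$$
\tfrac12\|r-p\|^2\;\le\;D(r\|p)\;\le\;\sum_x\frac{(r(x)-p(x))^2}{p(x)}\;\le\;\frac1\delta\|r-p\|^2. \tag{1}
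$$

The first bound is Pinsker's inequality (Cover and Thomas, 2006, Lemma 11.6.1). The second follows from $\log u\le u-1$.

The *learning coefficient* $\lambda\ge0$ and *multiplicity* $m\ge1$ of $q\in\mathcal M$ are the exponents in

$$
V(\epsilon):=\mu\{w:D(q\|p_w)\le\epsilon\}\;\sim\;c\,\epsilon^\lambda\Big(\log\frac1\epsilon\Big)^{m-1}\qquad(\epsilon\to0), \tag{2}
$$

where $c>0$. This standard characterization is also how $\lambda$ and $m$ enter the original proof. It is all we take from SLT (see Appendix A).

### 3.2 The Two-Part Code

For each sample size $n$, a two-part code consists of:

- a finite set $Q_n\subset\mathcal M$ of hypotheses;
- lengths $\ell_n(p)$ satisfying Kraft's inequality $\sum_{p\in Q_n}e^{-\ell_n(p)}\le1$;
- a rule that selects $p_n^*\in Q_n$ from the data $x_1,\dots,x_n$.

None of these may depend on the true distribution $q$. The sender names $p_n^*$ and then encodes the data with it, so the redundancy is

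$$
R_n=\ell_n(p_n^*)+\sum_{i=1}^n\log\frac{q(x_i)}{p_n^*(x_i)}.
$$

Rounding the two parts up to whole bits costs less than two bits, which we ignore.

**Theorem 1** (stated as Theorem 1 in Urdshals et al., 2025)**.** *There is a single two-part code with the following property. If $q\in\mathcal M$ has learning coefficient $\lambda$ and multiplicity $m$, and the data are i.i.d. from $q$, then*

$$
R_n=\lambda\log n-(m-1)\log\log n+O_p(1).
$$

To build the code, tile $\mathbb R^k$ by the half-open cubes $n^{-1/2}(j+[0,1)^k)$, $j\in\mathbb Z^k$. Form $Q_n$ by picking one point of $\mathcal M$ from each of the finitely many cubes that meet $\mathcal M$. The sender selects a point $p_n^*\in Q_n$ nearest to the empirical distribution $\hat q$ of the data. The lengths are

$$
\boxed{\;\ell_n(p):=2k-\log\int_W e^{-\sqrt n\,\|p-p_w\|}\,d\mu(w).\;} \tag{3}
$$

This formula makes sense for every $p\in\mathbb R^k$, including $p=q$. By the triangle inequality, replacing $p$ by $p'$ changes the integrand by a factor between $e^{-\sqrt n\|p-p'\|}$ and $e^{\sqrt n\|p-p'\|}$. Hence

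$$
|\ell_n(p)-\ell_n(p')|\le\sqrt n\,\|p-p'\|. \tag{4}
$$

**Step 1: Kraft's inequality holds.** Fix $w$. If the cube containing $p$ is offset by $j\in\mathbb Z^k$ from the cube containing $p_w$, then $\sqrt n\,|p(x)-p_w(x)|\ge|j_x|-1$ for each $x$. Every cube holds at most one point of $Q_n$, so

$$
\sum_{p\in Q_n}e^{-\sqrt n\|p-p_w\|}\le\Big(\sum_{i\in\mathbb Z}e^{1-|i|}\Big)^k=\Big(e\cdot\frac{e+1}{e-1}\Big)^k\le e^{2k}.
$$

Integrating over $w$ gives $\sum_{p\in Q_n}e^{-\ell_n(p)}\le1$.

**Step 2: the redundancy is $\ell_n(q)+O_p(1)$.** Put $T=\sqrt n\,\|\hat q-q\|$. By Cauchy–Schwarz and the variance of a binomial,

$$
\mathbb E\,T^2\le k\sum_xq(x)(1-q(x))\le k.
$$

Since $q\in\mathcal M$, its cube contains a point of $Q_n$, and that point is within $k/\sqrt n$ of $q$. The choice of $p_n^*$ therefore gives $\sqrt n\,\|\hat q-p_n^*\|\le T+k$. By (4),

$$
|\ell_n(p_n^*)-\ell_n(q)|\le 2T+k.
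$$

For the second part of the message, grouping equal outcomes gives, for any $p\in\mathcal M$,

$$
\sum_{i=1}^n\log\frac{q(x_i)}{p(x_i)}=nD(\hat q\|p)-nD(\hat q\|q). \tag{5}
$$

When $p=p_n^*$, both $nD(\hat q\|p)$ and $nD(\hat q\|q)$ lie in $[0,(T+k)^2/\delta]$ by (1). Thus

$$
|R_n-\ell_n(q)|\le2T+k+\frac{(T+k)^2}{\delta}. \tag{6}
$$

The right side has mean at most $3k+4k^2/\delta$, so it is $O_p(1)$ by Markov's inequality.

**Step 3: the value of $\ell_n(q)$.** Let $I_n$ be the integral in (3) at $p=q$, and let $v_n=n^{-\lambda}(\log n)^{m-1}$ for $n\ge3$. We show that $I_n/v_n$ stays between two positive constants.

If $D(q\|p_w)\le1/n$, then $\sqrt n\,\|q-p_w\|\le\sqrt2$ by (1). So

$$
I_n\ge e^{-\sqrt2}\,V(1/n)\sim c\,e^{-\sqrt2}\,v_n.
$$

For the upper bound, (2) and $V\le1$ give a constant $A$ such that $V(\epsilon)\le A\epsilon^\lambda\max\{1,\log(1/\epsilon)\}^{m-1}$ for all $\epsilon>0$. Since $V$ is non-decreasing,

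$$
V(u/n)\le V((1+u)/n)\le A(1+u)^\lambda v_n\qquad(u\ge0).
$$

Using $e^{-t}=\int_t^\infty e^{-s}\,ds$ and then (1), we obtain

$$
I_n=\int_0^\infty e^{-s}\,\mu\{w:\sqrt n\,\|q-p_w\|\le s\}\,ds
\le\int_0^\infty e^{-s}\,V\Big(\frac{s^2}{\delta n}\Big)ds
\le Av_n\int_0^\infty e^{-s}\Big(1+\frac{s^2}\delta\Big)^\lambda ds.
$$

The last integral is finite and does not depend on $n$. Therefore

$$
\ell_n(q)=2k-\log I_n=\lambda\log n-(m-1)\log\log n+O(1).
$$

Together with Step 2, this proves Theorem 1. $\qquad\blacksquare$

Because (6) is bounded in mean, we have also proved

$$
\mathbb E\,R_n=\lambda\log n-(m-1)\log\log n+O(1).
$$

Steps 1 and 2 do not use (2). They hold for any prior $\mu$, with constants that depend only on $k$ and $\delta$. The singularities of the model matter only in evaluating the deterministic number $\ell_n(q)$.

### 3.3 Relation to the original proof

Both proofs use the volume characterization (2) and a comparison of KL divergence with squared distance. The table lists the other ingredients of Urdshals et al. (2025), in their numbering, and what replaces each.

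| Task | Original proof | This proof |
|---|---|---|
| Kraft's inequality | Approximate, by a sketched sphere packing argument | A geometric series |
| Locating $p_n^*$ | Theorem 5, using the Gaussian process limit for singular maximum likelihood (Watanabe, 2009, Main Theorem 6.4) | $\mathbb E\,T^2\le k$ |
| Bounding the data term | Lemma 3 and Theorem 3, using Bernstein's inequality | The identity (5) |
| Moving the center from $p_n^*$ to $q$ | Lemma 2 and Theorem 4, on nested KL balls | The Lipschitz bound (4) |

The last row is also where the original argument has a gap. Its code uses KL balls of radius $a/n$, and its volume comparison applies on the event $D(q\|p_n^*)\le a/n$. Increasing $a$ makes this event more likely, but it also changes the code. An $O_p(1)$ statement requires one code to work at every confidence level, and Proposition 1 in Appendix B gives a model where no fixed $a$ does. The bound (4) avoids the problem because it holds at all distances.

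## 4 Conclusion

With smoothed volumes as weights, the redundancy of a two-part code stays within $O_p(1)$ of the length that formula (3) assigns to the true distribution. The singular MDL theorem then follows from one deterministic integral. Like the original theorem, our result concerns i.i.d. data on a finite outcome space. The constants grow with $k$ and $1/\delta$, so numerically useful bounds for language models would need further work.

## Appendix

The proof of Theorem 1 is complete in Section 3.2. The two appendices compare it with the original.

- **Appendix A** checks that we have added no hypotheses.
- **Appendix B** treats other selection rules and gives the example announced in Section 3.3.

## A Assumptions

Urdshals et al. (2025, Appendix E.1) assume a finite outcome space, a uniform positive lower bound on model probabilities, and Watanabe's fundamental conditions. The last of these make $W$ a compact set defined by finitely many analytic inequalities, and make $w\mapsto D(q\|p_w)$ analytic near $W$.

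In that setting, one may define $-\lambda$ as the largest pole of the meromorphic continuation of $z\mapsto\int_WD(q\|p_w)^z\,d\mu(w)$, and $m$ as its order. It is classical that this pair satisfies (2) (Watanabe, 2009, Chapters 4 and 7; Arnold et al., 2012). Urdshals et al. quote the volume law from these sources as their Theorem 2. It rests on resolution of singularities and involves neither samples nor codes.

Our proof uses only the finiteness of $\mathcal X$, the lower bound $\delta$, measurability of $w\mapsto p_w$, and (2). It therefore covers every model and true distribution covered by the original statement.

## B Further theoretical discussion

### B.1 Other selection rules

With the lengths (3), Theorem 1 also holds for the two usual ways of choosing a hypothesis.

**Shortest message.** Take any $p\in Q_n$ and put $t=\sqrt n\,\|\hat q-p\|$. By (1), (4) and (5), the redundancy from sending $p$ is at least

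$$
\ell_n(q)-(t+T)+\frac{t^2}2-\frac{T^2}\delta\;\ge\;\ell_n(q)-\frac12-T-\frac{T^2}\delta.
$$

The shortest message is no longer than the one bounded in (6). Its redundancy is therefore also $\ell_n(q)+O_p(1)$.

**Rounded maximum likelihood.** Urdshals et al. take a maximum likelihood distribution $\hat p\in\mathcal M$ and send the grid point $p$ minimizing $D(\hat p\|p)$. On our grid, (1) gives

$$
D(\hat q\|\hat p)\le D(\hat q\|q)\le\frac{T^2}{\delta n},\qquad D(\hat p\|p)\le\frac{k^2}{\delta n}.
$$

Pinsker's inequality yields $\sqrt n\,\|\hat q-p\|\le\sqrt{2/\delta}\,(T+k)$. Step 2 then applies with this bound in place of $T+k$.

### B.2 Why the original lengths need a change

**Proposition 1.** *Let $\mathcal X=\{1,2,3\}$, let $q$ be uniform, and for $w=(u,v)\in W=[-1,1]^2$ put*

$$
p_w=q+\tfrac1{12}\,(u^3,\;u^2v,\;-u^3-u^2v).
$$

*Then $\lambda\le\frac14$. Fix $a>0$. Suppose a sender chooses $p_n^*\in\mathcal M$ with $D(\hat p\|p_n^*)\le a/n$, where $\hat p$ is a maximum likelihood distribution, and names it with a codeword of length at least*

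$$
-\log\mu\{w:D(p_w\|p_n^*)\le a/n\}.
$$

*Then there is a constant $C$ such that $\liminf_n\mathbb P\big(R_n\ge\frac13\log n-C\big)>0$.*

This covers the original code whether its lengths come from the KL balls or from partition cells contained in them.

*Proof.* We may take $\delta=1/6$. Since $\|p_w-q\|\le u^2/3$, (1) gives $D(q\|p_w)\le u^4$. Hence $V(\epsilon)\ge\epsilon^{1/4}$ for $\epsilon\le1$, and so $\lambda\le\frac14$.

Write $\hat q=q+\frac1{12}(y_1,y_2,-y_1-y_2)$ and set $\eta=24\sqrt{2a/n}$. By the central limit theorem, $\sqrt n\,(y_1,y_2)$ converges in law to a non-degenerate Gaussian. The probability of the event

$$
E_n=\{2\eta\le y_1\le3\eta,\ |y_2|\le\eta\}
$$

therefore has a positive limit.

Assume that $E_n$ occurs and that $n$ is large enough for $3\eta\le1$. The point $(y_1^{1/3},\,y_2y_1^{-2/3})$ lies in $W$ and represents $\hat q$, so $\hat p=\hat q$.

If $D(p_w\|p_n^*)\le a/n$, two applications of Pinsker's inequality give $\|p_w-\hat q\|\le2\sqrt{2a/n}=\eta/12$. Thus $|u^3-y_1|\le\eta$ and $|u^2v-y_2|\le\eta$, which force

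$$
\eta^{1/3}\le u\le(4\eta)^{1/3},\qquad|v|\le2\eta^{1/3}.
$$

This rectangle has $\mu$-measure at most $2\eta^{2/3}=O(n^{-1/3})$. So the first part of the message has length at least $\frac13\log n-O(1)$.

Finally, $\|\hat q-q\|\le\eta$ on $E_n$. By (5) and (1), the data term is at least $-nD(\hat q\|q)\ge-6n\eta^2$, which does not depend on $n$. $\qquad\blacksquare$
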